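# The Exact Trade-off Between Model Error and Value Error in Lookahead Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-Predictive Control (MPC) is often combined with a learned value function, in the hope that each will correct the other. We determine how far this correction can go in general stochastic Markov decision processes with $A$ actions. The model has expected error $\alpha$ at each state-action pair, so it may occasionally be entirely wrong. The value function has bias at most $\epsilon$ and persistent independent noise of scale $\sigma$. Put $r=(\Delta-2\epsilon)/(\sigma\sqrt{2\ln A})$. We prove that, as $\alpha\to0$, the minimax probability of choosing a $\Delta$-suboptimal action stays bounded away from zero if $r<1$. If $r>1$, it equals

$$\alpha^{\theta(r)+o(1)},\qquad \theta(r)=\min\Big\{r^2-1,\ 1-\frac1{(2r-1)^2}\Big\}.$$

The optimal planner blends value estimates from all depths, over a window that depends on the trajectory. MPC with a terminal value function fails with constant probability at every horizon. In closed loop, the length of the tasks that can be solved exactly jumps at $r=1$ from logarithmic to polynomial in $1/\alpha$. With no assumption on action gaps, the optimal regret per step is $\Theta\big((\epsilon+\sigma\sqrt{\ln A})\ln A/\ln(1/\alpha)\big)$.

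## 1 Introduction

Reinforcement learning (RL) summarizes the long-term effect of an action in a learned value function, or critic. A critic is cheap to query, but its errors persist. Asking about the same state again returns the same wrong answer.

MPC instead simulates the future with a model and optimizes over the result. A model that is right almost everywhere can still mislead it, because the optimizer seeks out favorable predictions. If a fraction $\alpha$ of the predictions is wrong, a search over $A$ actions meets a wrong one by depth about $\ln(1/\alpha)/\ln A$.

The usual combination places the critic at the end of the MPC horizon (Lowrey et al., 2019). Bhardwaj, Choudhury and Boots (2021) asked whether learning can extend the horizon of MPC and correct its model at the same time. Their algorithm, MPQ($\lambda$), blends critic values from every depth and performs well in experiments. Their theorem, however, concerns a fixed horizon and uniform error bounds, and it adds a model term to a value term. It does not show that blending helps.

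Other analyses bound the loss of particular planners. They cover multi-step lookahead (Efroni et al., 2020), horizon shortening with a heuristic (Cheng et al., 2021) and linear-quadratic control (Shi et al., 2023). Averaging over depths recurs in practice (Althöfer, 1991; Buckman et al., 2018; Evers et al., 2026). So does the observation that more search can hurt (Nau, 1982; Chang et al., 2026). These works do not determine what the best use of both sources can achieve.

The closest mathematical result is due to Arias-Castro et al. (2008). They show that a path of shifted unit Gaussians hidden in a known binary tree is reliably detectable exactly when the shift is at least $\sqrt{2\ln2}$. This is the origin of our threshold $r=1$, and our hard instances build on theirs. Their problem has no model error and no stochastic transitions. The expression $r^2-1$ also has a precedent in the Pareto exponent for the running time of sequential decoding (Jacobs and Berlekamp, 1967).

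Our contributions are:

**1.** The exact minimax exponent for planning with an imperfect model and an imperfect critic, over all stochastic MDPs with bounded values.

**2.** A planner that attains it by blending over a trajectory-dependent window. This is a form of the state-adaptive blending that Bhardwaj et al. left open.

**3.** Two closed-loop results: a sharp threshold at which the critic extends the effective horizon exponentially, and the optimal regret up to a universal constant.

## 2 Preliminaries

### 2.1 Reinforcement Learning

We consider a finite MDP with $T$ stages, cost function $c$ and transition kernel $P$. Each state belongs to one stage and has at most $A\ge2$ actions. Let $Q^*$ and $V^*$ be the optimal cost-to-go functions, and fix a deterministic optimal policy $\pi^*$. The disadvantage of an action is

$$D(s,a)=Q^*(s,a)-V^*(s)\ge0.$$

The regret of a controller is its expected cost minus the optimal cost. It equals $\mathbb E\sum_tD(s_t,a_t)$.

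We assume $0\le Q^*\le B$. Known offsets can be subtracted at each stage, so $B$ need not grow with $T$. No bound below depends on the number of states. To allow lookahead past the last stage, we append zero-cost states at which all estimates are exact.

### 2.2 Model-Predictive Control

A planner is given a model $(\hat c,\hat P)$ and a critic $\hat Q$. We write $\hat{\mathbb P}^\pi$ and $\hat{\mathbb E}^\pi$ for trajectories of $\pi$ in the model. A subscript $i$ denotes evaluation at the $i$-th pair $(s_i,a_i)$ of a trajectory. The $i$-step lookahead estimate is

$$G_i=\sum_{j<i}\hat c_j+\hat Q_i .$$

The greedy policy minimizes $G_0$. MPC with horizon $H$ minimizes $\hat{\mathbb E}^\pi G_H$. MPQ($\lambda$) minimizes a geometrically weighted average of the $\hat{\mathbb E}^\pi G_i$.

## 3 The Limits of Correcting a Model with a Critic

### 3.1 Two Sources of Error

The model and the critic are drawn once, for example by training, and then remain fixed. An *instance* is an MDP together with a law for them that satisfies two conditions.

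**(M)** The error $m(s,a)=|\hat c(s,a)-c(s,a)|+\mathrm{TV}\big(\hat P(\cdot|s,a),P(\cdot|s,a)\big)$ satisfies $\mathbb E\,m(s,a)\le\alpha$ at every pair. The models of different stages are independent. Any dependence within a stage is allowed.

**(Q)** $\hat Q=Q^*+\mu+\xi$, where $\mu$ is a fixed function with $|\mu|\le\epsilon$. The variables $\xi(s,a)$ are independent of each other and of the model, and $\mathbb Ee^{z\xi(s,a)}\le e^{z^2\sigma^2/2}$ for all real $z$.

These conditions include the uniform error bounds used by Bhardwaj et al. They also allow rare gross errors in the model and unbounded noise in the critic. Throughout, we write

$$\Lambda=\ln(1/\alpha),\qquad R=\sigma\sqrt{2\ln A},\qquad r=\frac{\Delta-2\epsilon}{R}.$$

All asymptotics are for $\alpha\to0$, with $A$, $B$, $\epsilon\ge0$, $\sigma>0$ and $\Delta$ fixed.

A planner knows these parameters. It may read the whole model and critic, randomize, and compute without limit. Given a state $s$, it returns an action $\hat a$. Define

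$$p^*(\alpha)=\inf_{\text{planners}}\ \sup_{\text{instances},\,s}\ \Pr\big(D(s,\hat a)\ge\Delta\big).$$

**Theorem 3.1** (Proof in Appendices A.2 and A.3). *Let $\Delta>2\epsilon$ and $B\ge2\Delta$.*

*(a) If $r<1$, then $\liminf_{\alpha\to0}p^*(\alpha)>0$.*

*(b) If $r>1$, then $p^*(\alpha)=\alpha^{\theta(r)+o(1)}$, where*

$$\theta(r)=\min\Big\{r^2-1,\ 1-\frac1{(2r-1)^2}\Big\}.$$

*The lower bounds hold already for deterministic dynamics, known costs and Gaussian noise.*

The accuracy of the critic therefore sets the power to which the model error is raised. For example, $\theta(1.2)=0.44$ and $\theta(2)=8/9$.

The two branches of $\theta$ meet at $r_0\approx1.245$, the root above $1$ of $4r^3-7r+1$. For $r<r_0$, the hardest instances make two actions equally ambiguous. For $r>r_0$, they hide an undetectably small change behind one action and a larger change behind the other.

### 3.2 Why Blending Is Necessary

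Could a well-tuned horizon do as well? It cannot, however the critic values are processed.

**Proposition 3.2** (Proof in Appendix A.3). *Let $\Delta>2\epsilon$ and $B\ge2\Delta$. Suppose a planner reads the whole model but reads the critic only at $d$ depths, chosen in advance. Then its worst-case probability of $D(s,\hat a)\ge\Delta$ is at least a constant $c_d>0$ that does not depend on $\alpha$.*

The chosen depths may depend on $\alpha$. The case $d=0$ is planning with the model alone. The case $d=1$ covers the greedy policy and MPC with a terminal critic. The case $d=2$ covers any convex combination of these two estimates.

## 4 The CertBlend Algorithm

Consider first a deterministic model. Along a correctly simulated optimal trajectory, every $G_i$ estimates the same number, so averaging reduces the noise. This suggests the following lower bound on $Q^*(s,a)$, which should fail with probability about $\alpha^u$:

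$$\min_{a_1,a_2,\dots}\ \max_{k\le K}\ \Big[\frac1k\sum_{i<k}G_i-\epsilon-\sigma\sqrt{\frac{2u\Lambda}{k}}\Big].\tag{1}$$

The order of the two operations matters. Each trajectory is judged by its own least favorable window, as in the method of Lepski (1990). One of these windows ends just before the first wrong prediction takes effect. The optimizer can therefore exploit a model error only if the critic is also misleading on the way to it.

With stochastic transitions, the $G_i$ along one trajectory no longer estimate a common number. We let the planner propose the values too, and require them to be consistent with the model in expectation. Treating a martingale as a decision variable is familiar from stochastic target problems (Bouchard et al., 2009).

Fix a slack $\eta\in(0,B)$ and put

$$K=\lceil8\sigma^2\Lambda/\eta^2\rceil,\qquad\zeta=\frac{\eta}{4K},\qquad\delta=\frac{\eta}{4B}.$$

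A *proposal* for $(s,a)$ has two parts. The first is a deterministic history-dependent policy $\pi$ that starts with $a$. The second is a sequence $q_0,\dots,q_{K-1}\in[0,B]$, where $q_i$ is a function of the history up to $s_i$. A trajectory *passes at level $u$* if

$$\hat c_i+\hat{\mathbb E}^\pi[q_{i+1}\mid s_0,\dots,s_i]\le q_i+\zeta\qquad(0\le i<K-1),\tag{2}$$

$$\sum_{i<k}(\hat Q_i-q_i)\le k\epsilon+\sigma\sqrt{2ku\Lambda}\qquad(1\le k\le K).\tag{3}$$

Let $L_a(u)$ be the infimum of $q_0$ over proposals that pass with $\hat{\mathbb P}^\pi$-probability at least $1-\delta$. If there is no such proposal, set $L_a(u)=B$. For a deterministic model, this is (1) apart from the slack $\zeta$ and the restriction to $[0,B]$.

An error arises when the optimal action looks too bad, another action looks too good, or both. The algorithm hedges over all ways of dividing the failure exponent between these two events.

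> **Algorithm 1: CertBlend**
>
> **Input:** state $s$, model $(\hat c,\hat P)$, critic $\hat Q$.
>
> **Parameters:** target exponent $\beta\in(0,1)$, slack $\eta$, grid $U=\{0,\beta/n,2\beta/n,\dots,\beta\}$.
>
> 1. Compute $L_a(u)$ for every action $a$ and every $u\in U$.
> 2. With $\omega(u',u)=\sqrt{1+\dfrac{u'}{1-\beta+u}}$, compute
> $$M(a)=\max_{a',\,u\in U}\ \min_{u'\in U}\ \big[L_a(u')+R\,\omega(u',u)-L_{a'}(u)\big].$$
> 3. Return an action that minimizes $M$.

The algorithm looks $O(\ln(1/\alpha))$ steps ahead. We use it to establish the statistical limit and make no claim about its running time.

## 5 Analysis of Closed-Loop Performance

We now let a controller act for all $T$ stages. It may remember the real states and costs it has seen, and it keeps the same model and critic throughout.

### 5.1 The Effective Horizon

An instance has *margin* $\Delta$ if, at every state that $\pi^*$ can reach, all actions other than $\pi^*(s)$ have $D\ge\Delta$. Let $T^*(\alpha)$ be the largest $T$ for which some controller takes only optimal actions, with probability at least $1/2$, on every such instance with at most $T$ stages.

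**Theorem 5.1** (Proof in Appendix A.4). *Let $\Delta>2\epsilon$ and $B\ge2\Delta$.*

*(a) If $r<1$, or if the critic is not used, then $T^*(\alpha)=\Theta(\ln(1/\alpha))$.*

*(b) If $r>1$, then*

$$\alpha^{-\theta(r)+o(1)}\le T^*(\alpha)\le\alpha^{-(r^2-1)+o(1)}.$$

*The two exponents coincide for $1<r\le r_0$.*

A critic of fixed accuracy can thus make the effective horizon exponentially longer. It does so when $r>1$ and does not when $r<1$.

### 5.2 Regret Without a Margin

Without a margin, small mistakes are unavoidable, and the question is how fast they accumulate. Let $\mathrm{Reg}(\alpha)$ be the limit superior, as $T\to\infty$, of the minimax regret over all $T$-stage instances divided by $T$.

**Theorem 5.2** (Proof in Appendix A.4). *Let $B\ge2\epsilon+R/2$. For all sufficiently small $\alpha$,*

$$\frac1{17}\cdot\frac{(\epsilon+R)\ln A}{\ln(1/\alpha)}\ \le\ \mathrm{Reg}(\alpha)\ \le\ 15\cdot\frac{(\epsilon+R)\ln A}{\ln(1/\alpha)}.$$

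*With the critic alone, the minimax regret per step is $\Omega(\epsilon+R)$. With the model alone, it is $\Omega\big(B\ln A/\ln(1/\alpha)\big)$.*

Measured against the trivial bound $B$, the critic contributes a factor $(\epsilon+R)/B$ and the model a factor $\ln A/\ln(1/\alpha)$. The best combination attains their product.

The controller for the upper bound is simple. With $H=\lfloor\Lambda/(3\ln A)\rfloor$, it minimizes the uniform blend $\frac1H\sum_{i<H}\hat{\mathbb E}^\pi G_i$. It follows the minimizing policy for a uniformly random number of steps in $\{1,\dots,H\}$ and then replans.

## 6 Conclusion

We have determined the exact exponent with which a noisy critic and a faulty model can correct each other in a single decision. Attaining it requires reading the critic at an unbounded number of depths. In closed loop, the combination can extend the effective horizon exponentially, and the gains of the two sources multiply in the regret.

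The results are worst-case and asymptotic in $\alpha$. Systematic critic error is covered only through the bias $\epsilon$. Three questions remain open: the exponent of $T^*$ for $r>r_0$, the constant in Theorem 5.2, and an efficient implementation of CertBlend.

## A Appendix: Proofs

**Notation.** The symbols $\hat{\mathbb P}$ and $\hat{\mathbb E}$ average only over a simulated trajectory, with the model and critic held fixed. The symbols $\Pr$ and $\mathbb E$ also average over the model and critic. Define the model's Bellman residual by

$$b=\hat c+\hat PV^*-Q^*,\qquad\text{so that}\qquad|b|\le(1+B)\,m.$$

We use two elementary facts.

**(F1)** For any policy, the expectation of a nonnegative function of a finite trajectory is at most the sum of its expectations under all fixed action sequences. To see this, expand the probability of a trajectory and bound each action probability by one. Trajectories that use an unavailable action contribute zero.

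**(F2)** Simulate a fixed policy or action sequence from a fixed state. The pair $(s_i,a_i)$ depends only on earlier stages of the model, so $\mathbb E\hat{\mathbb E}\,m_i\le\alpha$ by (M). The pairs of a trajectory are distinct. Hence, given the model and the trajectory, $\sum_{i<k}\xi_i$ is sub-Gaussian with variance proxy $k\sigma^2$.

### A.1 Warm-Up: Confidence Bounds for One Action

Fix the state $s$ and let $a^*=\pi^*(s)$. Call a pair *faulty* if $|b|>\zeta$. By (F2) and Markov's inequality, the $i$-th pair of a fixed policy or action sequence is faulty with probability at most

$$\alpha'=(1+B)\alpha/\zeta=O(\Lambda\alpha).$$

Define the random variables

$$F=\hat{\mathbb P}^{\pi^*}(\text{one of the first $K$ pairs is faulty}),$$

$$W(u)=\hat{\mathbb P}^{\pi^*}\Big(\sum_{i<k}\xi_i>\sigma\sqrt{2ku\Lambda}\text{ for some }k\le K\Big).$$

**Lemma A.1.** *We have $\mathbb EF\le K\alpha'$ and $\mathbb E[W(u)\mid\text{model}]\le K\alpha^u$. If $F\le\delta/2$ and $W(u)\le\delta/2$, then $L_{a^*}(u)\le V^*(s)$.*

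*Proof.* The two expectation bounds are union bounds, using (F2). For the last claim, propose $\pi^*$ with $q_i=Q^*_i$. The left side of (2) is then $q_i+b_i$, so (2) holds at pairs that are not faulty. The left side of (3) is at most $k\epsilon+\sum_{i<k}\xi_i$. The proposal therefore fails with probability at most $F+W(u)$. ∎

For the opposite direction, let $w>0$. Call a trajectory of length $k\le K$ *deceptive* if

$$\sum_{i<k}\xi_i\le\sigma\sqrt{2ku\Lambda}-kw$$

and, in addition, its last pair is faulty or $k=K$. Let $N_a(u,w)$ be the sum of the $\hat{\mathbb P}$-probabilities of being deceptive, over all $k\le K$ and all action sequences of length $k$ that start with $a$.

**Lemma A.2.** *Let $u\in[0,1]$ and $w\ge R+\eta$.*

*(i) If $L_a(u)<Q^*(s,a)-w-2\epsilon-\eta$, then $N_a(u,w)\ge\delta$.*

*(ii) With $\kappa=w/R$, we have $\mathbb EN_a(u,w)\le K\alpha'\,\alpha^{-u/(\kappa^2-1)}+\alpha$.*

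*Proof.* (i) Fix the model and the critic. Take a proposal that passes with probability at least $1-\delta$ and has $q_0<Q^*(s,a)-w-2\epsilon-\eta$. Put $d_i=Q^*_i-q_i$ and $\bar w=w+2\epsilon$. Then $d_0>\bar w+\eta$, and $d_i\le B$ for all $i$.

Let $\tau$ be the first index $i$ at which one of the following occurs:

- the pair $(s_i,a_i)$ is faulty;
- inequality (2) fails;
- $d_i<\bar w$;
- $i=K-1$.

This is a stopping time. On $\{i<\tau\}$, since $Q^*\ge V^*$,

$$\hat{\mathbb E}^\pi[d_{i+1}\mid s_0,\dots,s_i]\ \ge\ (Q_i^*+b_i-\hat c_i)-(q_i+\zeta-\hat c_i)\ \ge\ d_i-2\zeta .$$

Optional stopping gives $\hat{\mathbb E}^\pi d_\tau\ge d_0-2K\zeta\ge\bar w+\eta/2$. On the other hand, $\hat{\mathbb E}^\pi d_\tau\le\bar w+B\,\hat{\mathbb P}^\pi(d_\tau\ge\bar w)$. Hence $\hat{\mathbb P}^\pi(d_\tau\ge\bar w)\ge2\delta$.

With probability at least $\delta$, the trajectory therefore passes and has $d_\tau\ge\bar w$. On this event, $d_i\ge\bar w$ for all $i\le\tau$, and either pair $\tau$ is faulty or $\tau=K-1$. For $i\le\tau$ we also have

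$$\hat Q_i-q_i=d_i+\mu_i+\xi_i\ge w+\epsilon+\xi_i.$$

So (3) with $k=\tau+1$ shows that the first $k$ pairs are deceptive. Now apply (F1) for each $k$.

(ii) Put $x=\sqrt{k\ln A}$. There are at most $e^{x^2}$ action sequences of length $k$. Given the model and the trajectory, the noise condition has probability at most $\exp\big(-(\kappa x-\sqrt{u\Lambda})_+^2\big)$. Maximizing over $x\ge0$ gives

$$x^2-(\kappa x-\sqrt{u\Lambda})_+^2\le\frac{u\Lambda}{\kappa^2-1}.$$

Each $k<K$ therefore contributes at most $\alpha'\alpha^{-u/(\kappa^2-1)}$. For $k=K$, the choice of $K$ gives $(\kappa-1)x\ge2\sqrt\Lambda$. Then $\kappa x-\sqrt{u\Lambda}\ge x+\sqrt\Lambda$, and the contribution is at most $e^{-\Lambda}=\alpha$. ∎

### A.2 Bound on the Performance of CertBlend

Define

$$h(\beta)=\max\Big\{\sqrt{1+\beta},\ \tfrac12\big(1+(1-\beta)^{-1/2}\big)\Big\}.$$

For $r>1$, we have $h(\beta)<r$ exactly when $\beta<\theta(r)$.

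**Lemma A.3.** *Whatever the real numbers $L_a(u)$ are, $\min_aM(a)\le R\,h(\beta)$.*

*Proof.* For each $a$, choose a pair $(a',u)$ that attains the maximum in $M(a)$. The map $a\mapsto a'$ has a cycle $a_1,\dots,a_l$, with associated levels $u_1,\dots,u_l$. Indices are taken modulo $l$. Choosing $u'=u_{i-1}$ in the inner minimum gives

$$M(a_i)\le L_{a_i}(u_{i-1})+R\,\omega(u_{i-1},u_i)-L_{a_{i+1}}(u_i).$$

The $L$ terms cancel around the cycle. It remains to show that the average of the $\omega(u_{i-1},u_i)$ is at most $h(\beta)$.

With $z=1-\beta+y$, we have $\partial_x\omega(x,y)=1/\big(2\sqrt{z^2+xz}\big)$, which decreases in $y$. So for $x\le x'$ and $y\le y'$,

$$\omega(x,y)+\omega(x',y')\le\omega(x,y')+\omega(x',y).$$

By repeated exchanges, $\sum_i\omega(u_i,u_{\varphi(i)})$ is maximized over permutations $\varphi$ by the one that reverses the sorted order. That permutation is an involution. It therefore suffices to prove

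$$\omega(x,y)+\omega(y,x)\le2h(\beta)\qquad\text{for }x,y\in[0,\beta].$$

Let $p=\omega(x,y)$ and $p'=\omega(y,x)$, and assume $p\ge p'$. If $p\le\sqrt{1+\beta}$, we are done. Otherwise $p$ lies in the interval $[\sqrt{1+\beta},(1-\beta)^{-1/2}]$. Direct substitution gives

$$p'^2\,(1-p^{-2})=\frac{x}{1-\beta+x}\le\beta .$$

Hence $p+p'\le p+\sqrt\beta\,p/\sqrt{p^2-1}$. The right side is convex in $p$. Its values at the two ends of the interval are $2\sqrt{1+\beta}$ and $1+(1-\beta)^{-1/2}$. ∎

**Proof of the upper bound in Theorem 3.1.** Fix $0<\beta<\theta(r)$ and a grid size $n$. Choose $\eta$ so that $Rh(\beta)+2\epsilon+2\eta<\Delta$. For $u,u'\in U$, write

$$N_{a,u',u}=N_a\big(u',\,R\,\omega(u',u)+\eta\big).$$

The corresponding ratio $\kappa$ exceeds $\omega(u',u)$, so $u'/(\kappa^2-1)\le1-\beta+u$. Lemma A.2(ii) gives

$$\mathbb EN_{a,u',u}=O(\Lambda^2\alpha^{\beta-u}).\tag{4}$$

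Consider three bad events:

1. $F>\delta/2$ or $W(\beta)>\delta/2$.
2. $N_{a,u',0}\ge\delta$ for some $a$ and $u'$.
3. $N_{a,u',u}\ge\delta$ and $W(u-\beta/n)>\delta/2$, for some $a$, $u'$ and $u>0$.

By Lemma A.1, (4) and Markov's inequality, the first two have probability $O(\Lambda^2\alpha^\beta)$.

For the third we use the inequality of Harris (1960): a bounded nondecreasing function and a bounded nonincreasing function of independent real random variables have nonpositive covariance. Given the model, $W$ is nondecreasing in $\xi$ and $N$ is nonincreasing in $\xi$. Hence

$$\mathbb E\big[W(u-\beta/n)\,N_{a,u',u}\big]\le K\alpha^{u-\beta/n}\,\mathbb EN_{a,u',u}=O(\Lambda^3\alpha^{\beta-\beta/n}).$$

By Markov's inequality, the third event has probability $O(\Lambda^3\alpha^{\beta-\beta/n})$.

Suppose no bad event occurs. Let $u^*$ be the least grid point with $W(u^*)\le\delta/2$. Lemma A.1 gives $L_{a^*}(u^*)\le V^*(s)$. Since events 2 and 3 do not occur, $N_{a,u',u^*}<\delta$ for all $a$ and $u'$. Lemma A.2(i) then gives

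$$Q^*(s,a)\le L_a(u')+R\,\omega(u',u^*)+2\epsilon+2\eta\qquad\text{for all }a,u'.$$

Subtracting, we get $D(s,a)\le M(a)+2\epsilon+2\eta$ for every $a$. By Lemma A.3, the returned action has $D(s,\hat a)<\Delta$.

All implied constants are uniform over instances and states. Thus

$$\liminf_{\alpha\to0}\frac{\ln p^*(\alpha)}{\ln\alpha}\ge\beta-\frac\beta n.$$

Let $n\to\infty$ and $\beta\uparrow\theta(r)$. ∎

### A.3 Lower Bounds for All Planners

**The gadget.** A gadget has a width $\kappa>0$, a depth $k$ and a base value $g$. It consists of an entry pair followed by a complete deterministic $A$-ary tree with $k$ levels of zero-cost actions. Each of the $A^k$ final pairs leads to a *good* or a *bad* state. These two states have one action each, with costs $g$ and $g+\kappa R+2\epsilon$ respectively.

- In an *empty* gadget, every final pair leads to the bad state.
- In a *planted* gadget, one uniformly random final pair leads to the good state. The path to it, including the entry pair, is the *hidden path*.

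The critic has Gaussian noise of variance $\sigma^2$. Its bias is $+\epsilon$ on the hidden path and $-\epsilon$ at the other pairs of the tree and at an empty gadget's entry. Its two possible means therefore differ by $\kappa R$. Elsewhere it is unbiased.

The model is exact, with one exception. Each final pair that leads to the bad state is predicted to lead to the good state with probability $\alpha$, independently. Conditions (M) and (Q) hold for the empty gadget and for every choice of hidden path.

Let $\mathsf P_0$ and $\mathsf P_1$ be the laws of the model and critic in the empty and planted cases.

**Lemma A.4.** *In each of the following cases there are a depth $k=O(\Lambda)$ and a probability measure $\nu$ with the stated property.*

*(i) If $\kappa<1$, then $\mathsf P_0\ge c\nu$ and $\mathsf P_1\ge c\nu$ for a constant $c>0$ and all small $\alpha$.*

*(ii) If $\kappa>1$ and $0<u\le\kappa^2-1$, then $\mathsf P_1\ge\alpha^{u+o(1)}\nu$ and $\mathsf P_0\ge\alpha^{f+o(1)}\nu$, where $f=1-u/(\kappa^2-1)$.*

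*Proof.* Let $\mathcal L=d\mathsf P_1/d\mathsf P_0$. Suppose $\mathsf P_1(\mathcal L\le y)\ge p$, and let $\nu=\mathsf P_1(\cdot\mid\mathcal L\le y)$. Then

$$\mathsf P_1\ge p\,\nu,\qquad\mathsf P_0\ge(p/y)\,\nu.\tag{5}$$

So it suffices to show that $\mathcal L$ is small often enough under $\mathsf P_1$.

Let $\ell$ be the log-likelihood ratio of one critic value, on the hidden path against off it. It is Gaussian with variance $2\kappa^2\ln A$. Its mean is $\kappa^2\ln A$ on the path and $-\kappa^2\ln A$ off it. Writing $\ell_0$ for the entry pair,

$$\mathcal L=e^{\ell_0}\sum_{\text{paths}}\frac{\mathbf 1\{\text{the model predicts a good end}\}}{\alpha}\prod_{i=1}^k\frac{e^{\ell_i}}{A}.$$

We split the sum according to where a path leaves the hidden path. This is the spine decomposition of Lyons (1997). With $S_j=\sum_{i=1}^j(\ell_i-\ln A)$ taken along the hidden path,

$$e^{-\ell_0}\mathcal L=\frac{e^{S_k}}{\alpha}+\sum_{j<k}e^{S_j}Y_j.\tag{6}$$

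Here $Y_j$ collects the paths that share exactly $j$ tree actions with the hidden path. The $Y_j$ are independent of $(\ell_0,S)$, and $\mathbb EY_j\le1$. The walk $S$ has drift $\gamma=(\kappa^2-1)\ln A$.

(i) Here $\gamma<0$. Take $k=\lceil2\Lambda/|\gamma|\rceil$, so that $e^{S_k}\le\alpha$ with probability tending to one. Given $S$, the sum in (6) has mean at most $\sum_{j\ge0}e^{S_j}$, where we extend the walk to all $j$. This series is almost surely finite, and its law does not depend on $\alpha$. So $\mathsf P_1(\mathcal L\le C)\ge1/2$ for a constant $C$. Apply (5).

(ii) Put $z=\kappa^{-2}<1$. Off the path, $\mathbb Ee^{z\ell}=A^{-z(1-z)\kappa^2}=A^{z-1}$. Since $y\mapsto y^z$ is subadditive,

$$\mathbb EY_j^z\le A^{k-j}\,\alpha^{1-z}\,(A^{-z}A^{z-1})^{k-j}=\alpha^{1-z}.$$

By Markov's inequality, with probability at least $1/2$ every $Y_j$ is at most $(2k)^{\kappa^2}\alpha^{\kappa^2-1}$.

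Take $k=\big\lceil u\kappa^2\Lambda/((\kappa^2-1)\gamma)\big\rceil$. The Gaussian tail estimate gives

$$\mathsf P_1(S_k\le-k\gamma)=\exp\Big(-(1+o(1))\frac{k\gamma^2}{\kappa^2\ln A}\Big)=\alpha^{u+o(1)}.$$

On this event, $e^{S_k}/\alpha\le\alpha^{u\kappa^2/(\kappa^2-1)-1}=\alpha^{u-f}$.

The Gaussian bridge $S_j-(j/k)S_k$ and the variable $\ell_0$ are independent of $S_k$. With probability tending to one, they are all at most $k^{2/3}=o(\Lambda)$. When also $S_k\le0$, this gives $S_j\le k^{2/3}$ for all $j$.

Finally, $u-f\le\kappa^2-1$. So (6) gives $\mathcal L\le\alpha^{u-f-o(1)}$ with probability at least $\alpha^{u+o(1)}$. Apply (5). ∎

**Proof of the lower bounds in Theorem 3.1.** Choose $\kappa\ge\kappa'>0$ with $\kappa+\kappa'=2r$. At the initial state:

- Action 1 is the entry of a gadget with width $\kappa$ and base $0$.
- Action 2 is the entry of an independent gadget with width $\kappa'$ and base $g'=\Delta-\kappa'R-2\epsilon\ge0$.
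- Every other action has $Q^*=2\Delta$.

Pad all branches to a common length with zero-cost states that have one action. All values lie in $[0,2\Delta]$.

Under hypothesis I, only the first gadget is planted, and the first two actions have values $0$ and $\Delta$. Under hypothesis II, only the second is planted. The values are then $\kappa R+2\epsilon$ and $g'$, which again differ by $\Delta$. Thus only action 1 has $D<\Delta$ under I, and only action 2 has $D<\Delta$ under II.

The informative data have law $\mathsf P_1\otimes\mathsf P_0'$ under I and $\mathsf P_0\otimes\mathsf P_1'$ under II. Suppose both laws dominate $p\,(\nu\otimes\nu')$. Then any planner fails with probability at least $p/2$ when the hypothesis is chosen by a fair coin. It therefore fails with at least this probability on some instance. We apply Lemma A.4 in three ways.

*Case $r<1$.* Take $\kappa=\kappa'=r$. Part (i) gives a constant $p$, which proves (a).

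*Case $r>1$, first branch.* Take $\kappa=\kappa'=r$ and $u=r^2-1$ in both gadgets, so that $f=0$. This gives $p=\alpha^{r^2-1+o(1)}$.

*Case $r>1$, second branch.* Take any $\kappa'<1$ and apply part (i) to the second gadget. In the first, take $u=1-\kappa^{-2}$, so that $f=u$. This gives $p=\alpha^{1-\kappa^{-2}+o(1)}$. Now let $\kappa'\uparrow1$, so that $\kappa\downarrow2r-1$.

The last two cases give $p^*(\alpha)\ge\alpha^{\theta(r)+o(1)}$. ∎

**Proof of Proposition 3.2.** Use the same construction with $\kappa=\kappa'=r$ and $k=\lceil\Lambda/\ln A\rceil$. Let $\mathcal L$ be the likelihood ratio of the data the planner reads in one gadget.

Expand $\mathcal L^2$ over pairs of paths and take expectations under $\mathsf P_0$. Each shared critic value contributes a factor $A^{2r^2}$, and there are at most $d$ of them. The model contributes a factor $1/\alpha$ if the paths coincide, and $1$ otherwise. Hence

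$$\mathbb E_{\mathsf P_1}\mathcal L=\mathbb E_{\mathsf P_0}\mathcal L^2\le A^{2dr^2}\big(1+A^{-k}/\alpha\big)\le2A^{2dr^2}.$$

Markov's inequality and (5) give a constant $p$, and the argument above applies. ∎

### A.4 Bounds in Closed Loop

**Proof of Theorem 5.1.**

*Achievability.* Call a planner at every step. Couple the closed loop with a real trajectory of $\pi^*$, which is independent of the model and critic. The two agree unless the planner errs at one of the $T$ states of that trajectory. By the margin condition and Theorem 3.1, this has probability at most $T\alpha^{\theta(r)-o(1)}$ when $r>1$. This proves the lower bound in (b).

For (a), plan to the last stage with the model alone. The model's optimal action value at a fixed pair differs from $Q^*$ by at most $\sup_\pi\hat{\mathbb E}^\pi\sum_i|b_i|$. By (F1) and (F2), this has expectation at most $TA^T(1+B)\alpha$. A mistake requires an error of at least $\Delta/2$ at one of at most $AT$ pairs. Its probability is $O(T^2A^T\alpha)$, which tends to zero for $T\le\Lambda/(2\ln A)$.

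*Impossibility.* Put $J$ independent copies of the construction with $\kappa=\kappa'=r$ in series, merging all branches at the end of each copy. Choose each copy's hypothesis by an independent fair coin. Both bases are $0$, so $V^*=0$ at the start of every copy. The instance therefore has margin $\Delta$, and the data of different copies are independent.

Given the model and critic, the hidden variables of different copies remain independent. Real observations made before entering a copy reveal nothing more about it. So all $J$ entry decisions are correct with probability at most $(1-p/2)^J$.

Each copy has length $O(\Lambda)$, which gives $T^*=O(\Lambda/p)$. Here $p$ is a constant if $r<1$. It is also a constant if the critic is not used, by the proof of Proposition 3.2 with $d=0$. If $r>1$, then $p=\alpha^{r^2-1+o(1)}$. ∎

**Proof of Theorem 5.2.**

*Upper bound.* Let $\tau$ be uniform on $\{1,\dots,H\}$ and independent of everything else. Put $\bar\xi=\frac1H\sum_{i<H}\xi_i$. Telescoping with the definition of $b$ gives, for any policy started at $s$,

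$$\hat{\mathbb E}^\pi G_i=V^*(s)+\hat{\mathbb E}^\pi\Big[\sum_{j\le i}D_j+\sum_{j<i}b_j+\mu_i+\xi_i\Big].$$

Averaging over $i<H$ turns the first sum into the expectation of $\sum_{j<\tau}D_j$. Define

$$X(s)=\hat{\mathbb E}^{\pi^*}\bar\xi,\qquad X'(s)=\sup_\pi\hat{\mathbb E}^\pi[-\bar\xi],\qquad Z(s)=\sup_\pi\hat{\mathbb E}^\pi\sum_{i<H}m_i .$$

Compare the minimizing policy with $\pi^*$, for which $D\equiv0$. In the model, the expected value of $\sum_{j<\tau}D_j$ under the minimizer is at most $2\epsilon+X+X'+2(1+B)Z$. By a stepwise coupling, its real and simulated trajectory laws differ by at most $Z$ in total variation. So the real expected regret of one plan started at $s$ is at most

$$2\epsilon+X(s)+X'(s)+(HB+2B+2)\,Z(s).\tag{7}$$

For fixed $s$ and $z>0$, Jensen's inequality, (F1) and (F2) give

$$\mathbb Ee^{zX(s)}\le e^{z^2\sigma^2/(2H)},\qquad\mathbb Ee^{zX'(s)}\le A^He^{z^2\sigma^2/(2H)},\qquad\mathbb EZ(s)\le HA^H\alpha.$$

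The real state $s_t$ at a planning time depends on the errors, so these bounds do not apply to it directly. Condition on the durations of the earlier plans. At stage $t$, the functions $X,X',Z$ depend only on errors at stages $t$ and later. The state at time $\max(t-H,0)$ is independent of those errors. Applying (F1) to the real steps in between shows that the three bounds hold at $s_t$ with an extra factor $A^H$. Jensen's inequality and optimization over $z$ give

$$\mathbb EX(s_t)\le R,\qquad\mathbb EX'(s_t)\le\sqrt2R,\qquad\mathbb EZ(s_t)\le HA^{2H}\alpha\le H\alpha^{1/3}.$$

By (7), each plan has expected regret at most $2\epsilon+(1+\sqrt2)R+o(1)$. By Wald's identity, the expected number of plans is at most $2(T+H)/(H+1)$. The upper bound follows from $H+1\ge\Lambda/(3\ln A)$ and $6(1+\sqrt2)<15$.

*Lower bound.* Put independent planted gadgets in series, each with base $0$, width $1/2$ and depth $k=\lceil4\Lambda/\ln A\rceil$. Real observations reveal nothing about a hidden path until the last tree action of its gadget has been taken. The controller must therefore guess the path from the model and critic.

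Given the hidden path, the Kullback–Leibler divergence of these data from $\mathsf P_0$ is

$$\tfrac14(k+1)\ln A+\Lambda\le\big(\tfrac12+o(1)\big)\,k\ln A .$$

This bounds the mutual information between the path and the data. There are $A^k$ equally likely paths, so by Fano's inequality the guess is wrong with probability at least $\frac12-o(1)$. A wrong guess costs $2\epsilon+R/2$, and a gadget lasts $k+2$ steps. The regret per step is therefore at least $\big(\frac1{16}-o(1)\big)(\epsilon+R)\ln A/\Lambda$.

With the critic alone, the term $\Lambda$ disappears from the divergence. Taking $k=4$, Fano's inequality gives error probability at least $7/16$, so the regret per step is $\Omega(\epsilon+R)$. With the model alone, the first term disappears whatever the cost of the bad state is. Raising that cost to $B$ gives $\Omega(B\ln A/\Lambda)$. ∎
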